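\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xs}{\widetilde{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Z}{\mathbf{Z}}
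\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\bhat}{\widehat{\bm{\beta}}}
\newcommand{\pto}{\overset{p}{\to}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{A Short Proof of State Evolution for\\ Approximate Message Passing with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing with side information (AMP-SI) estimates a signal from noisy linear measurements by repeatedly applying a Bayesian denoiser that also sees side information (SI). Liu, Rush, and Baron showed that a scalar recursion, the state evolution (SE), describes its performance for Gaussian measurement matrices. Their argument rests on a general theorem of Berthier, Montanari, and Nguyen. We give a short direct proof, for both separable and non-separable denoisers, that invokes no earlier SE result. The proof follows a single variance per iteration, so it needs no covariances across iterations, no non-degeneracy condition, and no auxiliary algorithm. It also handles the empirical Onsager term used by AMP-SI, whose consistency is a hypothesis of the general theorem.
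\end{abstract}

\section{Introduction}
Many problems in compressed sensing, communications, and statistics ask for an estimate of a signal $\x\in\R^n$ from measurements
\begin{equation}
\y=\A\x+\w,
\end{equation}
where the matrix $\A\in\R^{m\times n}$ is known and the noise $\w\in\R^m$ is not. Approximate message passing (AMP)~\cite{DMM} alternates multiplication by $\A$ and $\A^T$ with a denoising step. When $\A$ has independent and identically distributed (i.i.d.)\ Gaussian entries, the input of the denoiser behaves like the signal in white Gaussian noise. Throughout, the number of iterations is fixed and $m,n\to\infty$ with $m/n\to\delta\in(0,\infty)$.

\textbf{AMP with Side Information (AMP-SI):} Suppose that we also observe a vector $\xs\in\R^n$, and that the joint law of $(\x,\xs)$ is known. The AMP-SI algorithm~\cite{Ma} denoises with the posterior mean
\begin{equation}\label{eq:g}
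g_t(\va,\mathbf b)=\E[\x\mid \x+\lambda_t\Z=\va,\ \xs=\mathbf b],
\end{equation}
where $\Z$ is an independent standard Gaussian vector and the constant $\lambda_t\ge0$ is specified below. Starting from $\x^0=\mathbf 0$, $\vr^{-1}=\mathbf 0$, and $b_0=0$, it computes
\begin{align}
\vr^t&=\y-\A\x^t+b_t\vr^{t-1}, & \vv^t&=\x^t+\A^T\vr^t,\label{eq:amp1}\\
\x^{t+1}&=g_t(\vv^t,\xs), & b_{t+1}&=\frac1m\dv g_t(\vv^t,\xs).\label{eq:amp2}
\end{align}
We call $\vr^t$ the residual, $\vv^t$ the pseudo-data, and $b_t$ the Onsager coefficient. Here $\dv g=\sum_i\partial g_i/\partial a_i$ is the divergence in the first argument.\footnote{The coefficient is printed in~\cite{LRB} as $\delta^{-1}\dv g_t$ with $\delta=m/n$. A factor $1/n$ is missing there. We use the standard normalization, as in~\cite{BMN}.}

For $\lambda_t>0$, Bayes' rule identifies $g_t(\va,\xs)$ as the mean of the probability measure
\begin{equation}\label{eq:post}
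\mu_{\va}(d\x')\propto\exp\big(-\|\va-\x'\|^2/(2\lambda_t^2)\big)\,\pi(d\x'),
\end{equation}
where $\pi$ is the conditional law of $\x$ given $\xs$. This is the version of \eqref{eq:g} that is continuous in $\va$. The measure $\mu_\va$ has moments of all orders, and differentiating under the integral gives the classical formula for the Jacobian,
\begin{equation}\label{eq:jac}
\nabla_{\va}g_t(\va,\xs)=\lambda_t^{-2}\,\mathrm{Cov}(\mu_{\va}).
\end{equation}
For $\lambda_t=0$ we allow any Lipschitz version of \eqref{eq:g}, and read a partial derivative that does not exist as zero.

\textbf{State Evolution (SE):} Let $\sigma_w^2=\lim_m\|\w\|^2/m$. The constants $\lambda_t$ are defined by
\begin{equation}\label{eq:SE}
\lambda_0^2=\sigma_w^2+\lim_m\frac{\|\x\|^2}{m},\qquad
\lambda_{t+1}^2=\sigma_w^2+\lim_m\frac1m\E_{\Z}\|g_t(\x+\lambda_t\Z,\xs)-\x\|^2 .
\end{equation}
The main result of Liu, Rush, and Baron~\cite{LRB} says that pseudo-Lipschitz loss functions cannot asymptotically distinguish $\vv^t$ from $\x+\lambda_t\Z$, or $\vr^t$ from $\w+(\lambda_t^2-\sigma_w^2)^{1/2}\Z$.

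\textbf{Related Work:} The proof in~\cite{LRB} is a reduction to Berthier \emph{et al}.~\cite[Theorem 14]{BMN}. That theorem builds on the conditioning method of Bolthausen~\cite{Bolt} and of Bayati and Montanari~\cite{BM}. Its proof analyzes a modified algorithm, compares it with AMP, perturbs the denoisers to make the Gram matrices of the iterates invertible, removes the perturbation, and passes from symmetric to rectangular matrices. The theorem also has two hypotheses that are not checked in~\cite{LRB}: that $\lambda_t>\sigma_w$, and that $b_t$ is a consistent estimate of its Gaussian average. Rossetti \emph{et al}.~\cite{RNR} later relaxed the assumption that covariances across iterations converge.

The simplest earlier treatment of non-separable denoisers that we know is due to Reeves~\cite{Reeves}. He couples a symmetric iteration to a Gaussian process built from the Cholesky factor of the covariance across iterations, and then applies a stability estimate. His bounds are dimension-free. They assume that this covariance is positive definite, and his Onsager coefficients are deterministic.

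Closest to our argument is the work of Li and Wei~\cite{LW22,LW24}; see also Lu~\cite{Lu} and Chen \emph{et al}.~\cite{CSX}. Li and Wei write each iterate as a combination of independent Gaussian vectors with random coefficients, plus an error. For separable denoisers they bound the error over polynomially many iterations, using long covering and concentration arguments. Lemma~\ref{lem:dec} is a form of their decomposition, and Lemma~\ref{lem:round} is a qualitative substitute for their covering arguments.

\textbf{Contribution and Outline:} We prove the theorems of~\cite{LRB}, under weaker assumptions, from three standard facts about a Gaussian vector. The simplification comes from never identifying the random coefficients in the decomposition. For a fixed number of iterations only their norm matters, and a compactness lemma lets us treat them as deterministic. The second-order Stein formula~\cite{BZ} then produces the Onsager term directly. Covariances across iterations, comparison processes, and the operator norm of $\A$ never appear. One further inequality, Lemma~\ref{lem:div}, shows that the divergence of a Lipschitz posterior mean is stable near a typical observation. We have not seen it elsewhere, and it is needed only because $b_t$ is empirical. Like~\cite{LRB}, and unlike~\cite{Reeves,LW22,LW24}, we give no rates of convergence.

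Section~\ref{sec:main} states the results and Section~\ref{sec:ex} gives two examples. Section~\ref{sec:sep} reduces the separable case to the general one, which is proved in Section~\ref{sec:proof}.

\textbf{Notation:} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\pto$ is convergence in probability. The symbol $\Z$ always denotes a standard Gaussian vector, independent of everything else, and $\E_\Z$ averages over $\Z$ alone. For vectors, $O_p$ and $o_p$ refer to the norm. We write $\va\approx\va'$ when $\|\va-\va'\|=o_p(\sqrt n)$.

\section{Main Results}\label{sec:main}
We measure performance with the class of loss functions used in~\cite{BMN,LRB}.

\begin{definition}
For an integer $k\ge1$, a function $\phi:\R^d\to\R$ is \emph{pseudo-Lipschitz of order $k$}, or PL($k$), with constant $L$ if, for all $\va,\va'$,
\[
|\phi(\va)-\phi(\va')|\le L\Big(1+\Big(\frac{\|\va\|}{\sqrt d}\Big)^{k-1}+\Big(\frac{\|\va'\|}{\sqrt d}\Big)^{k-1}\Big)\frac{\|\va-\va'\|}{\sqrt d}.
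\]
A sequence of functions is \emph{uniformly} PL($k$) if a single $L$ works for all of them.
\end{definition}

\subsection{Separable denoiser}
When the pairs $(x_i,\widetilde x_i)$ are i.i.d.\ copies of $(X,\widetilde X)$, the posterior is a product measure. Then $g_t$ applies $\eta_t(a,b)=\E[X\mid X+\lambda_tZ=a,\ \widetilde X=b]$ to each entry, where $Z\sim\mathcal N(0,1)$ is independent of everything else. The SE becomes
\begin{equation}\label{eq:SEiid}
\lambda_0^2=\sigma_w^2+\frac1\delta\E[X^2],\qquad
\lambda_{t+1}^2=\sigma_w^2+\frac1\delta\E\big[(\eta_t(X+\lambda_tZ,\widetilde X)-X)^2\big].
\end{equation}

\begin{theorem}[{\cite[Theorem 2.1]{LRB}}]\label{thm:sep}
Assume the following.
\begin{itemize}
\item[\textbf{(A1)}] $\A$ has i.i.d.\ $\mathcal N(0,1/m)$ entries and is independent of $(\x,\xs,\w)$.
\item[\textbf{(A2)}] The entries of $\w$ are i.i.d.\ copies of $W$, with $\sigma_w^2=\E[W^2]<\infty$.
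\item[\textbf{(A3)}] The pairs $(x_i,\widetilde x_i)$ are i.i.d.\ copies of $(X,\widetilde X)$, with $\E[X^2+\widetilde X^2]<\infty$.
\item[\textbf{(A4)}] Each $\eta_t$ is Lipschitz.
\end{itemize}
Let $\phi:\R^2\to\R$ and $\psi:\R^3\to\R$ be PL(2). Then their entrywise averages are uniformly PL(2), and for every $t\ge0$,
\[
\frac1m\sum_{i=1}^m\phi(r_i^t,w_i)\pto\E\,\phi\Big(W+\sqrt{\lambda_t^2-\sigma_w^2}\,Z,\,W\Big),\qquad
\frac1n\sum_{i=1}^n\psi(v_i^t,x_i,\widetilde x_i)\pto\E\,\psi(X+\lambda_tZ,X,\widetilde X).
\]
\end{theorem}

\subsection{Non-separable denoiser}
We now allow arbitrary dependence among the entries of the signal and the SI.

\begin{theorem}\label{thm:main}
Assume the following.
\begin{itemize}
\item[\textbf{(H1)}] $\A$ has i.i.d.\ $\mathcal N(0,1/m)$ entries and is independent of $(\x,\xs,\w)$.
\item[\textbf{(H2)}] $\|\w\|^2/m\pto\sigma_w^2<\infty$ and $\|\xs\|=O_p(\sqrt n)$.
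\item[\textbf{(H3)}] For each $t$, the map $\va\mapsto g_t(\va,\xs)$ is $L_t$-Lipschitz, where $L_t$ depends on neither $n$ nor $\xs$.
\item[\textbf{(H4)}] The limits in \eqref{eq:SE} exist in probability and are finite constants.
\end{itemize}
Then, for every $t\ge0$ and all uniformly PL($k$) sequences $\kappa_m:\R^{2m}\to\R$ and $\nu_n:\R^{3n}\to\R$,
\begin{align}
\kappa_m(\vr^t,\w)-\E_\Z\,\kappa_m\Big(\w+\sqrt{\lambda_t^2-\sigma_w^2}\,\Z,\,\w\Big)&\pto0,\label{eq:res}\\
\nu_n(\vv^t,\x,\xs)-\E_\Z\,\nu_n(\x+\lambda_t\Z,\x,\xs)&\pto0.\label{eq:pseudo}
\end{align}
\end{theorem}

\begin{rem}
This contains~\cite[Theorem 2.2]{LRB}, which writes the conclusions as equalities of limits and assumes conditions (B1)--(B5). Condition (B1) is (H1), the independence being implicit there. Condition (B2), uniform Lipschitz continuity in both arguments, implies (H3). The i.i.d.\ noise in (B4) and the common finite second moment of the SI entries in (B3) imply (H2), by the law of large numbers and Markov's inequality. The remaining moment and covariance conditions in (B3), and the limits of inner products postulated in (B5), are there to make the limits in \eqref{eq:SE} exist. Assumption (H4) asks only for this existence, without which the constants $\lambda_t$ and the algorithm are undefined.
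\end{rem}

\begin{corollary}\label{cor:mse}
Under (H1)--(H4), $\|\vv^t-\x\|^2/n\pto\lambda_t^2$ and $\|\x^{t}-\x\|^2/n\pto\delta(\lambda_{t}^2-\sigma_w^2)$ for every $t\ge0$.
\end{corollary}
\begin{proof}
The first limit is \eqref{eq:pseudo} for the uniformly PL(2) loss $\|\vv^t-\x\|^2/n$. The second is the first half of the induction hypothesis \eqref{eq:IH}, proved below.
\end{proof}

\section{Examples}\label{sec:ex}
The first example checks the assumptions in a non-separable model. The second explains why the empirical Onsager coefficient needs an argument. Neither is used in the proofs.

\subsection{Block-sparse signal with arbitrary SI}
Let $(\x,\xs)$ consist of i.i.d.\ pairs of blocks of fixed length, where each signal block has one entry equal to $1$ and all others equal to $0$. Let the SI have finite second moments, and let the noise satisfy (A2) with $\sigma_w>0$. The posterior factors over the blocks, and each signal block has norm one. By \eqref{eq:jac}, assumption (H3) therefore holds with $L_t=\lambda_t^{-2}\le\sigma_w^{-2}$. The law of large numbers over the blocks gives (H2) and (H4). Thus Theorem~\ref{thm:main} applies to any such SI, including the Gaussian SI studied in~\cite{LRB}.

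\subsection{A Lipschitz denoiser with an irregular divergence}\label{sec:irreg}
Berthier \emph{et al}.~\cite{BMN} note that $b_{t+1}$ is consistent if $\frac1n\dv g_t$ is uniformly pseudo-Lipschitz. A Lipschitz posterior mean need not have this property. Take noise level $1$, no SI, and a prior proportional to $\delta_{\mathbf 0}+2^{n/2}\mathcal N(\mathbf 0,\I)$, where $\delta_{\mathbf 0}$ is a point mass. With $\rho=(1+e^{-\|\va\|^2/4})^{-1}$, the posterior mean and its Jacobian are
\[
g(\va)=\frac\rho2\,\va,\qquad \nabla g(\va)=\frac\rho2\,\I+\frac{\rho(1-\rho)}4\,\va\va^T .
\]
The Jacobian has operator norm at most $1/2+1/e$. Yet $\frac1n\dv g$ equals $1/4$ at the origin and tends to $1/2$ when $\|\va\|=n^{1/4}$.

\section{Proof of Theorem~\ref{thm:sep}}\label{sec:sep}
We deduce Theorem~\ref{thm:sep} from Theorem~\ref{thm:main}. Averaging the PL(2) inequality over the entries, and applying the Cauchy--Schwarz and Minkowski inequalities, shows that the entrywise averages of $\phi$ and $\psi$ are PL(2) with the same constants as $\phi$ and $\psi$.

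Next, (H1) is (A1), assumption (H3) follows from (A4), and (H2) follows from the law of large numbers. The quantities in \eqref{eq:SE} are normalized sums of i.i.d.\ terms. These terms have mean at most $\E[X^2]$, because the conditional mean has no larger squared error than the estimate $0$. So (H4) holds, with the values \eqref{eq:SEiid}.

Finally, apply Theorem~\ref{thm:main} to the entrywise averages. The expectations in \eqref{eq:res} and \eqref{eq:pseudo} are again averages of i.i.d.\ terms, which are integrable because PL(2) functions grow at most quadratically. The law of large numbers gives the stated limits.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The proof has three steps. Step~1 describes the products with $\A$, Step~2 describes one application of the denoiser, and Step~3 combines them by induction. We use the following facts about $\Z\sim\mathcal N(\mathbf 0,\I_n)$.
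\begin{itemize}
\item[\textbf{(G1)}] \emph{Poincar\'e inequality}~\cite[Theorem 3.20]{BLM}. If $f:\R^n\to\R$ is locally Lipschitz, then $\mathrm{Var}\,f(\Z)\le\E\|\nabla f(\Z)\|^2$.
\item[\textbf{(G2)}] \emph{Second-order Stein formula}~\cite[Theorem 2.1]{BZ}. If $f:\R^n\to\R^n$ is $K$-Lipschitz, then
\[
\E\big(\Z^Tf(\Z)-\dv f(\Z)\big)^2=\E\|f(\Z)\|^2+\E\,\mathrm{tr}\big[(\nabla f(\Z))^2\big]\le\E\|f(\Z)\|^2+nK^2 .
\]
\item[\textbf{(G3)}] \emph{Concentration of the norm}~\cite[Theorem 3.1.1]{Ver}. There is an absolute constant $c>0$ such that $\E\exp\big(c(\|\Z\|-\sqrt n)^2\big)\le2$.
\end{itemize}
We refer to $(\x,\xs,\w)$ as the \emph{data}. By (H2) and (H4), all three vectors are $O_p(\sqrt n)$. We apply (G1) and (G2) conditionally on the data, together with Chebyshev's inequality: a variable whose conditional second moment is $O_p(c_n^2)$ is itself $O_p(c_n)$. Iteration indices are fixed, and $m,n$ are taken larger than all of them.

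\subsection{Step 1}
Write $\vu^t=\x-\x^t$, so that $\vr^t=\w+\A\vu^t+b_t\vr^{t-1}$. Given the data, the algorithm sees $\A$ only through the products $\A\vu^0,\A^T\vr^0,\A\vu^1,\A^T\vr^1,\dots$. Each vector being multiplied is a function of the data and the earlier products.

Apply the Gram--Schmidt procedure to $\vu^0,\vu^1,\dots$ to get orthonormal vectors $\p_0,\p_1,\dots$, and to $\vr^0,\vr^1,\dots$ to get $\q_0,\q_1,\dots$. If an input lies in the span of the directions already chosen, use in its place the first coordinate vector that does not. Set $\mP_t=[\p_0\cdots\p_t]$ and $\mQ_t=[\q_0\cdots\q_t]$, and define $\al_t,\be_t\in\R^{t+1}$ by
\begin{equation}\label{eq:coef}
\vu^t=\sqrt m\,\mP_t\al_t,\qquad \vr^t=\sqrt m\,\mQ_t\be_t .
\end{equation}
In particular, $\|\al_t\|^2=\|\vu^t\|^2/m$ and $\|\be_t\|^2=\|\vr^t\|^2/m$. Matrices with index $-1$ are empty.

\begin{lemma}\label{lem:dec}
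On an enlarged probability space there are matrices $\M_t\in\R^{m\times(t+1)}$ and $\N_t\in\R^{n\times(t+1)}$, with i.i.d.\ $\mathcal N(0,1)$ entries independent of the data, such that
\begin{align}
\A\vu^t&=\M_t\al_t+m^{-1/2}\,\mQ_{t-1}\N_{t-1}^T\vu^t+O_p(\|\al_t\|),\label{eq:Au}\\
\A^T\vr^t&=\N_t\be_t+m^{-1/2}\,\mP_t\M_t^T\vr^t+O_p(\|\be_t\|).\label{eq:Ar}
\end{align}
\end{lemma}

\begin{proof}
Let $\G=\sqrt m\,\A$, and let $(\Gamma_{ij})_{i,j\ge0}$ be i.i.d.\ $\mathcal N(0,1)$, independent of $\A$ and the data. A few coordinates of each product are known from earlier products. We overwrite them with fresh Gaussians:
\[
\bm\xi_j=\G\p_j+\sum_{i<j}(\Gamma_{ij}-\q_i^T\G\p_j)\,\q_i,\qquad
\bm\zeta_i=\G^T\q_i+\sum_{j\le i}(\Gamma_{ij}-\q_i^T\G\p_j)\,\p_j .
\]
Each $\Gamma_{ij}$ is used exactly once. Put $\M_t=[\bm\xi_0\cdots\bm\xi_t]$ and $\N_t=[\bm\zeta_0\cdots\bm\zeta_t]$.

Reveal the data, and then $\G\p_0,\G^T\q_0,\G\p_1,\dots$ in order, each with the corresponding $\Gamma_{ij}$. At any stage, let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the $\q$'s and the $\p$'s used so far. We claim that, given the history, $\Pi\G\Pi'$ is a standard Gaussian element of the linear space $\{\mathbf B:\mathbf B=\Pi\mathbf B\Pi'\}$. This holds at the start. Suppose that $\G\p_j$ comes next. The history determines $\p_j$ and $(\I-\Pi)\G\p_j$, so the new information about $\G$ is $\Pi\G\p_j$. Since $\Pi'\p_j=\p_j$, we have an orthogonal splitting
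\[
\Pi\G\Pi'=(\Pi\G\p_j)\,\p_j^T+\Pi\G(\Pi'-\p_j\p_j^T).
\]
Its two terms are conditionally independent standard Gaussians on their subspaces. The second term shows that the claim persists. The first shows that $\bm\xi_j=\Pi\G\p_j+\sum_{i<j}\Gamma_{ij}\q_i$ is $\mathcal N(\mathbf 0,\I_m)$ given the history. The step for $\G^T\q_i$ is the same after transposing. Hence the vectors $\bm\xi_j,\bm\zeta_i$ are standard Gaussian and independent of each other and of the data.

By orthonormality, the pair $(\bm\xi_j^T\q_i,\ \bm\zeta_i^T\p_j)$ equals $(\Gamma_{ij},\ \q_i^T\G\p_j)$ if $i<j$, and equals $(\q_i^T\G\p_j,\ \Gamma_{ij})$ if $i\ge j$. So the definitions can be rewritten, for $j\le t$ and $i\le t$ respectively, as
\[
\G\p_j=\bm\xi_j+\sum_{i<t}(\bm\zeta_i^T\p_j-\Gamma_{ij})\,\q_i,\qquad
\G^T\q_i=\bm\zeta_i+\sum_{j\le t}(\bm\xi_j^T\q_i-\Gamma_{ij})\,\p_j ,
\]
because the added terms vanish. Sum these identities against the coordinates of $\al_t$ and $\be_t$, and use \eqref{eq:coef}. The finitely many $\Gamma_{ij}$ contribute the $O_p$ terms.
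\end{proof}

\subsection{Step 2}
The vector $\N_t\be_t$ need not be Gaussian, because $\be_t$ depends on $\N_t$. However, $\be_t$ has fixed dimension, and the next lemma lets us treat it as deterministic. The lemma assumes no continuity and no independence.

\begin{lemma}\label{lem:round}
Fix $d\ge1$ and $\lambda\ge0$, and let $S=\{\s\in\R^d:\|\s\|=\lambda\}$. Let $e_n(\s)\ge0$ be random variables with $e_n(\s)\pto0$ for each fixed $\s\in S$. If $\be\in\R^d$ is random with $\|\be\|\pto\lambda$, then there is a random $\bhat\in S$ with $\bhat-\be\pto\mathbf 0$ and $e_n(\bhat)\pto0$.
\end{lemma}

\begin{proof}
Let $\s_1,\s_2,\dots$ be dense in $S$. We have $\max_{j\le J}e_n(\s_j)\pto0$ for each fixed $J$, and hence also for $J=J_n$ if $J_n\to\infty$ slowly enough. Let $\bhat$ be the first point closest to $\be$ among $\s_1,\dots,\s_{J_n}$. Since $S$ is compact, $\|\bhat-\be\|\le\big|\|\be\|-\lambda\big|+o(1)$.
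\end{proof}

For the rest of this step, fix $t$ and abbreviate $g=g_t(\cdot,\xs)$, $\lambda=\lambda_t$, and $L=L_t$. Section~\ref{sec:irreg} shows that $\dv g$ can change abruptly. The next lemma shows that it does not do so near a typical observation.

\begin{lemma}\label{lem:div}
Let $\lambda>0$. There is a function $R(\vv)\ge0$, depending also on $\xs$, such that $R(\x+\lambda\Z)=O_p(1)$ and, for all $\va,\vv\in\R^n$,
\begin{equation}\label{eq:div}
\Big|\big(\lambda^2\dv g(\va)+\|g(\va)-\vv\|^2\big)^{1/2}-\lambda\sqrt n\,\Big|\le R(\vv)+\sqrt{L/c}\;\|\va-\vv\| .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:jac}, $\lambda^2\dv g(\va)+\|g(\va)-\vv\|^2=\int\|\x'-\vv\|^2\mu_\va(d\x')$. By the triangle inequality in $L^2(\mu_\va)$, the square of the left side of \eqref{eq:div} is therefore at most $\int h\,d\mu_\va$, where $h(\x')=(\|\x'-\vv\|-\lambda\sqrt n)^2$.

We bound this integral by changing measure to $\mu_\vv$, as in the Gibbs variational inequality. Put $\ell(\x')=(\va-\vv)^T(\x'-g(\vv))/\lambda^2$. Then $\int\ell\,d\mu_\vv=0$ and $\int\ell\,d\mu_\va\le L\|\va-\vv\|^2/\lambda^2$. By \eqref{eq:post} and Jensen's inequality, $d\mu_\va/d\mu_\vv=e^{\ell}/\int e^\ell d\mu_\vv\le e^\ell$. A second use of Jensen's inequality gives
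\[
H(\vv):=\int e^{ch/\lambda^2}d\mu_\vv\ \ge\int e^{ch/\lambda^2-\ell}\,d\mu_\va\ \ge\ \exp\Big(\frac{c\int h\,d\mu_\va-L\|\va-\vv\|^2}{\lambda^2}\Big).
\]
This proves \eqref{eq:div} with $R(\vv)=\lambda\sqrt{c^{-1}\log H(\vv)}$; note that $H\ge1$. When $\vv=\x+\lambda\Z$, the measure $\mu_\vv$ is the conditional law of $\x$ given $(\vv,\xs)$. Hence $\E H(\vv)=\E\exp\big(c(\|\Z\|-\sqrt n)^2\big)\le2$ by (G3), and $R(\vv)=O_p(1)$.
\end{proof}

\begin{lemma}\label{lem:chan}
Fix $d$, and let $\N\in\R^{n\times d}$ have i.i.d.\ $\mathcal N(0,1)$ entries independent of the data. Let $\be\in\R^d$ and $\va\in\R^n$ be any random vectors with $\|\be\|\pto\lambda$ and $\va\approx\x+\N\be$. Then
\begin{itemize}
\item[(i)] $\nu_n(\va,\x,\xs)-\E_\Z\,\nu_n(\x+\lambda\Z,\x,\xs)\pto0$;
\item[(ii)] $\frac1m\|g(\va)-\x\|^2-(\lambda_{t+1}^2-\sigma_w^2)\pto0$;
\item[(iii)] $\frac1m\N^T(g(\va)-\x)-\frac1m\dv g(\va)\,\be\pto\mathbf 0$.
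\end{itemize}
\end{lemma}

\begin{proof}
\emph{Fixed coefficients.} First replace $(\va,\be)$ by $(\vv,\s)$, where $\s$ is deterministic with $\|\s\|=\lambda$, and $\vv=\x+\N\s$. Given the data, $\vv$ is distributed as $\x+\lambda\Z$.

The gradient of $\z\mapsto\nu_n(\x+\lambda\z,\x,\xs)$ has norm at most a constant times
\[
n^{-1/2}\big(1+(\|\x\|+\|\xs\|+\|\z\|)/\sqrt n\,\big)^{k-1}.
\]
By (G1) the conditional variance of $\nu_n(\vv,\x,\xs)$ is $O_p(1/n)$, which gives (i).

The map $\z\mapsto\|g(\x+\lambda\z)-\x\|$ is $\lambda L$-Lipschitz. By (G1), $\|g(\vv)-\x\|$ has conditional variance at most $\lambda^2L^2$, so it is within $O_p(1)$ of its conditional root mean square. Now \eqref{eq:SE} gives (ii).

As a function of the $j$th column of $\N$, the vector $g(\vv)-\x$ is $\lambda L$-Lipschitz and has divergence $s_j\dv g(\vv)$. Apply (G2) to that column and average over the others. The $j$th entry of $\N^T(g(\vv)-\x)-\dv g(\vv)\,\s$ then has conditional second moment at most $\E_\Z\|g(\x+\lambda\Z)-\x\|^2+n\lambda^2L^2=O_p(n)$, which gives (iii).

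\emph{Random coefficients.} Let $e_n(\s)$ be the sum of $R(\x+\N\s)/\sqrt n$ and the magnitudes of the three errors just estimated, with $R=0$ if $\lambda=0$. Take $\bhat$ from Lemma~\ref{lem:round}, and now let $\vv=\x+\N\bhat$. Then (i)--(iii) hold for $(\vv,\bhat)$, and $R(\vv)=o_p(\sqrt n)$.

The columns of $\N$ are $O_p(\sqrt n)$, so $\va\approx\vv$ and hence $g(\va)\approx g(\vv)$. This carries (i), (ii), and the first term of (iii) from $\vv$ to $\va$. Because $|\dv g|\le nL$, we may also exchange $\bhat$ for $\be$ in (iii). If $\lambda=0$, then $\bhat=\mathbf 0$ and we are done. Otherwise it remains to show that $\dv g(\va)-\dv g(\vv)=o_p(n)$. Apply \eqref{eq:div} to the pairs $(\va,\vv)$ and $(\vv,\vv)$:
\[
\lambda^2\dv g(\va)+\|g(\va)-\vv\|^2=n\lambda^2+o_p(n),\qquad
\lambda^2\dv g(\vv)+\|g(\vv)-\vv\|^2=n\lambda^2+o_p(n).
\]
The two squared norms differ by $o_p(n)$, since $g(\va)\approx g(\vv)$ and $g(\vv)-\vv=O_p(\sqrt n)$ by (ii). Subtracting finishes the proof.
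\end{proof}

\subsection{Step 3}
We prove by induction on $t$ that
\begin{equation}\label{eq:IH}
\|\al_t\|^2\pto\lambda_t^2-\sigma_w^2\qquad\text{and}\qquad\vr^t\approx\w+\M_t\al_t .
\end{equation}
For $t=0$ we have $\vu^0=\x$ and $\vr^0=\w+\A\x$, so this follows from \eqref{eq:SE} and \eqref{eq:Au}.

Assume \eqref{eq:IH} at time $t$. The law of large numbers gives $\M_t^T\M_t/m\pto\I$. Also $\M_t^T\w/m\pto\mathbf 0$, since given the data this vector is centered Gaussian with covariance $\|\w\|^2\I/m^2$. Therefore
\[
\|\be_t\|^2=\|\vr^t\|^2/m\pto\lambda_t^2\qquad\text{and}\qquad\M_t^T\vr^t/m=\al_t+o_p(1).
\]
Substituting in \eqref{eq:Ar} and using \eqref{eq:coef} gives $\A^T\vr^t\approx\N_t\be_t+\vu^t$, that is,
\[
\vv^t\approx\x+\N_t\be_t .
\]
So Lemma~\ref{lem:chan} applies with $\va=\vv^t$, for which $g(\va)-\x=-\vu^{t+1}$. Part (i) is \eqref{eq:pseudo}. Part (ii) is the first half of \eqref{eq:IH} at time $t+1$. Part (iii) says that $\N_t^T\vu^{t+1}/m=-b_{t+1}\be_t+o_p(1)$. Substituting this in \eqref{eq:Au} and using \eqref{eq:coef} again,
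\[
\A\vu^{t+1}\approx\M_{t+1}\al_{t+1}-b_{t+1}\vr^t .
\]
The last term cancels the Onsager term in $\vr^{t+1}=\w+\A\vu^{t+1}+b_{t+1}\vr^t$. This completes the induction.

Finally, \eqref{eq:res} follows from \eqref{eq:IH} as in Lemma~\ref{lem:chan}(i). For fixed $\s$ of norm $(\lambda_t^2-\sigma_w^2)^{1/2}$, it holds by (G1) with $\w+\M_t\s$ in place of $\vr^t$. By Lemma~\ref{lem:round}, it then holds with $\w+\M_t\widehat{\al}$ in place of $\vr^t$, for some $\widehat{\al}=\al_t+o_p(1)$. Since $\vr^t\approx\w+\M_t\widehat{\al}$ and $\kappa_m$ is uniformly PL($k$), it holds for $\vr^t$.\qed

\begin{rem}
The Bayesian form of $g_t$ enters only through Lemma~\ref{lem:div}. If one uses the averaged coefficient $b_{t+1}=\frac1m\E_\Z\dv g_t(\x+\lambda_t\Z,\xs)$, as in the general theory of~\cite{BMN,Reeves}, that lemma can be deleted and the proof covers all uniformly Lipschitz denoisers. Indeed, for fixed $\s$, the vector $\N^T(g(\vv)-\x)$ has conditional mean $m\,b_{t+1}\s$ by Gaussian integration by parts. Its entries have conditional variance $O_p(n)$ by (G1). This gives (iii) with $b_{t+1}$ in place of $\frac1m\dv g(\va)$.
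\end{rem}

\section{Conclusion}
We have proved SE for AMP-SI directly, for separable and non-separable denoisers, by an induction that carries one norm and one approximate identity. The argument applies to the algorithm with its empirical Onsager coefficient, and it includes the degenerate cases $\lambda_t=\sigma_w$ and $\lambda_t=0$. The SI needs only a bound on its norm, and the denoiser needs to be Lipschitz only in the pseudo-data.

\end{document}
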